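\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Lip}{\textnormal{Lip}}
\newcommand{\BL}{\mathbb{B}_{\textnormal{Lip}}}
\newcommand{\Div}{\textnormal{div}}
\newcommand{\dist}{\textnormal{dist}}
\newcommand{\supp}{\textnormal{supp}}
\newcommand{\sgn}{\textnormal{sgn}}
\newcommand{\co}{\overline{\textnormal{co}}\,}
\newcommand{\dd}{\,\textnormal{d}}
\newcommand{\eb}{\mathbf{e}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
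\newtheorem{Def}{Definition}
\newtheorem*{hyp}{Hypotheses}
\newtheorem*{hypsing}{Hypothesis}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\title{Lipschitz Differential Inclusions in Wasserstein Spaces: \\ a Sharp Filippov Estimate, and Optimal Relaxation Rates \\ under Continuous BV Dependence on Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We sharpen the Filippov and Relaxation theorems of Bonnet and Frankowska for differential inclusions in $(\Pcal_p(\R^d),W_p)$, $1\le p<+\infty$, with sublinear velocities that are Lipschitz in the space and measure variables. We first prove Filippov's estimate with its best constants, the mismatch being measured in the $L^p$-norm of the reference measure. For our main result, we further assume that the growth and Lipschitz constants are bounded, that the right-hand side is continuous and of bounded variation in time (for instance autonomous), and that the initial measure has a finite moment of some order $q>p$. The mismatch can then be measured from the \emph{convexified} velocities, and the velocity selection can be taken continuous on each of at most $N$ time intervals, at the price of an additive error of order $N^{-1}$ if $d=1$, $N^{-1}\sqrt{\log N}$ if $d=2$, and $N^{-1/2-1/d}$ if $d\ge3$. These rates, which hold uniformly in time, are optimal over this class of systems for every $d$ and every $p$. They yield an error bound for piecewise constant controls in mean-field optimal control problems with Lipschitz costs.
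\end{abstract}

{\footnotesize
\textbf{MSC2020 Subject Classification:} 28B20, 34A60, 34G20, 41A25, 49J45, 49Q22
}

\section{Introduction}

The mean-field description of a large population of agents replaces the list of their positions by a probability measure $\mu(t)$ on $\R^d$. This measure is transported by a velocity field which depends on $\mu(t)$ itself. When a common control acts on the population, the field ranges over a set $V(t,\mu(t))\subset C^0(\R^d,\R^d)$. Bonnet and Frankowska \cite{BF21} formalised this situation as the \emph{differential inclusion}
\begin{equation}
\label{eq:Inc}
\partial_t\mu(t)\in-\Div\Big(V(t,\mu(t))\mu(t)\Big),\qquad\mu(0)=\mu^0,
\end{equation}
which is solved by the curves that are transported by a measurable selection $v(t)\in V(t,\mu(t))$.

For compactly supported measures and under Cauchy-Lipschitz assumptions, they proved two approximation theorems. \emph{Filippov's theorem} \cite[Theorem 4]{BF21} produces a solution of \eqref{eq:Inc} near any curve whose velocity is almost admissible. The \emph{Relaxation theorem} \cite[Theorem 5]{BF21} states that solutions of \eqref{eq:Inc} are dense among the \emph{relaxed solutions}, which are those of the inclusion with right-hand side $\co V$. Both results were extended to the whole of $\Pcal_p(\R^d)$ in \cite[Theorems 4.2 and 4.6]{BF24}, and this framework has since been used in viability theory \cite{BFViab}. For inclusions with diffusion and convex values, see \cite{Averboukh}. In \cite{BF21,BF24} the mismatch of the reference curve is measured in a supremum norm, and relaxation is a density statement with no rate.

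The missing rate has a concrete meaning. A relaxed solution is imitated by switching quickly between admissible fields, and one would like to know which accuracy $N$ switches can deliver. For a fixed finite family of fields, rounding strategies achieve the order $N^{-1}$, with a constant that grows with the size of the family \cite{Sager}. Related estimates for the flow maps of neural networks appear in \cite{Elamvazhuthi,Soltanalian}. In \eqref{eq:Inc}, however, the sets $V(t,\mu)$ are infinite-dimensional, and one switching schedule has to serve a continuum of particles. The standard tool in that case is Maurey's sampling method. It gives the order $N^{-1/2}$ in $L^2$, as shown for residual networks by E, Ma and Wu \cite{EMaWu} and for continuity equations driven by one neuron by Geshkovski and Ruiz-Balet \cite[Theorem 1.2]{GRB}. We know of no earlier rate, and no lower bound, for general inclusions of the form \eqref{eq:Inc}.

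\bigskip

This article determines the optimal rate, which is
\begin{equation}
\label{eq:Rate}
r_d(N):=\begin{cases}N^{-1}&\text{if }d=1,\\ N^{-1}\sqrt{\log(1+N)}&\text{if }d=2,\\ N^{-1/2-1/d}&\text{if }d\ge3.\end{cases}
\end{equation}
It is better than the sampling rate in every dimension, and worse than $N^{-1}$ as soon as $d\ge2$.

Our main result, Theorem \ref{thm:Relax}, merges the two approximation theorems into one quantitative estimate. Suppose that the admissible fields are sublinear and $l(t)$-Lipschitz, and that $V(t,\cdot)$ is $L(t)$-Lipschitz from $W_p$ to the supremum norm. Suppose also that these constants are bounded, that $V$ is continuous with bounded variation in time, and that $\mu^0\in\Pcal_q(\R^d)$ for some $q>p$. Let $\nu(\cdot)$ be a curve transported by a Borel field $w$ whose $L^p(\nu(t))$-norm is integrable in time. Then for every $N\ge1$, there is a solution of \eqref{eq:Inc} whose selection is continuous on each of at most $N$ intervals, and such that
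\begin{equation}
\label{eq:Intro}
W_p(\mu(t),\nu(t))\le e^{\int_0^t(l+L)}W_p(\mu^0,\nu(0))+\int_0^te^{\int_s^t(l+L)}\,\dist_{L^p(\nu(s))}\big(w(s),\co V(s,\nu(s))\big)\dd s+Cr_d(N)
\end{equation}
for all times. The constant $C$ depends neither on $\nu(\cdot)$ nor on the number of admissible fields. Theorem \ref{thm:Lower} shows that $r_d(N)$ cannot be replaced by any $o(r_d(N))$, even for one fixed system with $V$ independent of $(t,\mu)$ and $\mu^0$ compactly supported. Some regularity in time is needed for the statement to make sense, and it becomes false if one takes $q=p$ (Remarks \ref{rmk:Time} and \ref{rmk:Moment}).

If no control on the switches is required and the mismatch is measured from $V$, then \eqref{eq:Intro} holds without its last term under the Cauchy-Lipschitz assumptions alone (Theorem \ref{thm:Filippov}). The resulting inequality is an equality for suitable linear systems. It improves the distance estimate of \cite[Theorem 4]{BF21}, which is doubly exponential in the spatial Lipschitz constant. This part follows the classical iteration of Filippov \cite{Filippov}, so the main novelty of the article lies in the rate and its optimality.

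To obtain the upper bound, we start from a schedule with a very large number of switches and repeatedly remove a fixed fraction of them by moving switching times. Thinning by repeated partial colourings is borrowed from the approximation of zonoids by Matou\v{s}ek \cite{Matousek} and Siegel \cite{Siegel}. The difficulty here is that the error must be small at all times, so that all the partial sums of a sequence of vector fields have to be balanced together. We do this with the Metropolis walk of Smirnov and Vershynin \cite{SV}, run for a truncated Gaussian measure adapted to Lipschitz functions. A walk with a Gaussian stationary law was used earlier in \cite{LSS}. The lower bound combines random signs in the manner of Kashin \cite{Kashin} with a multiscale construction. In dimension two all the scales contribute equally, as they do in the optimal matching problem \cite{AKT}.

\bigskip

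Section \ref{section:Prelim} collects the background material and states the balancing results. Section \ref{section:Main} contains the proofs of Theorems \ref{thm:Filippov}, \ref{thm:Relax} and \ref{thm:Lower}. Piecewise constant controls are treated in Section \ref{section:Control}, and the balancing results are proved in Appendix \ref{appendix}.


\section{Preliminaries}
\label{section:Prelim}

We fix a dimension $d\ge1$, a horizon $T>0$ and an exponent $p\in[1,+\infty)$. Balls $B(x,r)$ are closed, and $e_1$ is the first vector of the canonical basis of $\R^d$.

\subsection{Optimal transport and continuity equations}

Let $\Pcal_p(\R^d)$ be the set of probability measures such that $\M_p(\mu):=(\int|x|^p\dd\mu)^{1/p}$ is finite, endowed with the Wasserstein distance $W_p$ (see \cite{AGS}). We shall use the inequalities
\begin{equation}
\label{eq:Wp}
W_p(X_\#\mu,Y_\#\mu)\le\|X-Y\|_{L^p(\mu)}\qquad\text{and}\qquad\int\phi\dd(\mu-\nu)\le W_1(\mu,\nu)\le W_p(\mu,\nu),
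\end{equation}
where $X,Y$ are Borel maps and $\phi$ is $1$-Lipschitz.

The space $C^0:=C^0(\R^d,\R^d)$ carries the topology of local uniform convergence, for which it is a separable Fr\'echet space. Closed convex hulls $\co$ refer to this topology. We set
\begin{equation*}
\|v\|_\infty:=\sup_x|v(x)|,\qquad\|v\|_*:=\sup_x\frac{|v(x)|}{1+|x|},\qquad\BL:=\Big\{v\in C^0~\text{s.t.}~|v(0)|\le1,~\Lip(v)\le1\Big\}.
\end{equation*}
Both extended norms are lower semicontinuous, and $\BL$ is convex and compact. If $\mu\in\Pcal_p(\R^d)$, then $\|v\|_{L^p(\mu)}\le(1+\M_p(\mu))\|v\|_*$, and the natural map from $\BL$ to $L^p(\mu)$ is continuous by dominated convergence.

The \emph{continuity equation}
\begin{equation}
\label{eq:CE}
\partial_t\nu(t)+\Div\big(w(t)\nu(t)\big)=0
\end{equation}
is understood in the sense of distributions. Its solutions have the following representation, see \cite[Theorem 3.4]{AC}.

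\begin{thm}[Superposition principle]
\label{thm:Superposition}
Let $\nu(\cdot)$ be a narrowly continuous curve of probability measures which solves \eqref{eq:CE} for a Borel field $w$ such that $\int_0^T\int\frac{|w(t,x)|}{1+|x|}\dd\nu(t)(x)\dd t<+\infty$. Then there is a random absolutely continuous curve $\sigma(\cdot)$, almost surely a solution of $\dot\sigma(t)=w(t,\sigma(t))$, such that $\sigma(t)$ has law $\nu(t)$ for every $t$.
\end{thm}

In particular, let $v:[0,T]\to C^0$ be measurable, with $v(t)\in a(t)\BL$ for some integrable $a(\cdot)$. Then $v$ has a unique \emph{flow}, defined by $X_t(x)=x+\int_0^tv(s,X_s(x))\dd s$. The only solution of the corresponding continuity equation starting from $\mu^0\in\Pcal_p(\R^d)$ is $(X_t)_\#\mu^0$, and this curve is absolutely continuous for $W_p$.

\subsection{Measurable selections}

Measurability on $[0,T]$ is meant in the sense of Lebesgue. A set-valued map $F:[0,T]\rightrightarrows C^0$ with nonempty closed values is \emph{measurable} if $t\mapsto\dist(v,F(t))$ is measurable for each $v\in C^0$, the distance being taken in a fixed Fr\'echet metric. The next statement is contained in \cite[Chapter III]{CV}.

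\begin{thm}[Measurable selections]
\label{thm:Selection}
Let $F:[0,T]\rightrightarrows C^0$ have nonempty closed values.
\begin{enumerate}
\item[\textnormal{(a)}] $F$ is measurable if and only if it has a sequence of measurable selections whose values are dense in $F(t)$ for every $t$.
\item[\textnormal{(b)}] Suppose that $F$ and $\rho:[0,T]\to\R_+$ are measurable and that $\phi:[0,T]\times C^0\to[0,+\infty]$ is Lebesgue-Borel measurable. If the sets $\{v\in F(t)~\text{s.t.}~\phi(t,v)\le\rho(t)\}$ are nonempty for almost every $t$, then they admit a measurable selection.
\end{enumerate}
\end{thm}

\subsection{Balancing Lipschitz vector fields}

The results of this subsection are proved in Appendix \ref{appendix}. They involve the rate \eqref{eq:Rate}, about which we record that
\begin{equation}
\label{eq:Monotone}
n\mapsto n\,r_d(n)~\text{is nondecreasing and at least }\tfrac12,\qquad n\mapsto\sqrt n\,r_d(n)~\text{is nonincreasing}.
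\end{equation}
In the first two statements $q>p$, $\mu^0\in\Pcal_q(\R^d)$, and $C$ depends only on $d,p,q$ and an upper bound for $\M_q(\mu^0)$.

\begin{lem}[Balancing all partial sums]
\label{lem:Balance}
For any $f_1,\dots,f_n\in\BL$, there exists $\varepsilon\in\{-1,0,1\}^n$ with at least $n/6$ entries equal to $1$, such that
\begin{equation*}
\max_{1\le k\le n}\Big\|\sum_{i=1}^k\varepsilon_if_i\Big\|_{L^p(\mu^0)}\le Cn\,r_d(n).
\end{equation*}
\end{lem}

Given $n\ge1$, put $t_i:=iT/n$ and $I_i:=[t_i,t_{i+1})$ for $0\le i<n$. A \emph{step selection} of sets $F_0,\dots,F_{n-1}\subset C^0$ is a map $f:[0,T)\to C^0$ together with a finite partition of $[0,T)$ into intervals $[a,b)$, called its \emph{pieces}, with the following property: each piece lies in some $I_i$, and $f$ is constant on it with value in $F_i$.

\begin{prop}[Step selections with few pieces]
\label{prop:Sparse}
Let $F_0,\dots,F_{n-1}\subset\BL$ be nonempty, let $\bar f_i\in\co F_i$, and put $\bar f(t):=\bar f_i$ for $t\in I_i$. Then there is a step selection $f(\cdot)$ with at most $4n$ pieces such that
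\begin{equation*}
\sup_{t\in[0,T]}\Big\|\int_0^t\big(f(s)-\bar f(s)\big)\dd s\Big\|_{L^p(\mu^0)}\le CT\,r_d(n).
\end{equation*}
\end{prop}

The last two lemmas go in the opposite direction and provide families of functions with little cancellation. The first is a standard form of Kashin's theorem \cite{Kashin}.

\begin{lem}[Sign vectors]
\label{lem:Signs}
Let $M\ge100$ be an integer and $k:=\lfloor M/100\rfloor$. There exist $\epsilon^1,\dots,\epsilon^k\in\{-1,1\}^M$ such that for all $\theta\in\R^k$,
\begin{equation*}
\tfrac18|\theta|\le\Big\|\sum_\alpha\theta_\alpha\epsilon^\alpha\Big\|_1\le\Big\|\sum_\alpha\theta_\alpha\epsilon^\alpha\Big\|_2\le3|\theta|.
\end{equation*}
Here $|\theta|$ is the Euclidean norm, and $\|\cdot\|_1,\|\cdot\|_2$ refer to the uniform probability on $\{1,\dots,M\}$.
\end{lem}

\begin{lem}[A multiscale family of Lipschitz functions]
\label{lem:Family}
There exist $c>0$ and an even integer $b\ge200$, depending only on $d$, with the following property. Let $\Jcal$ be a nonempty finite set of positive integers, $J:=\max\Jcal$ and $h:=b^{-J-1}$. Divide $[0,1]^d$ into cubes of side $h$, and let $\mu^0$ be the uniform probability on the set $S$ of their centres. Put
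\begin{equation*}
\Ical:=\Big\{(j,\alpha)~\text{s.t.}~j\in\Jcal,~1\le\alpha\le\lfloor b^{jd}/100\rfloor\Big\}\qquad\text{and}\qquad a_{(j,\alpha)}:=b^{-j}.
\end{equation*}
Then there are functions $f_i:S\to\R$, $i\in\Ical$, such that $|f_i|\le a_i$, $\Lip(f_i)\le2\pi\sqrt d$, and
\begin{equation}
\label{eq:Family}
\Big\|\sum_{i\in\Ical}\theta_if_i\Big\|_{L^1(\mu^0)}\ge c\,\Big(\sum_{i\in\Ical}a_i^2\theta_i^2\Big)^{1/2}\qquad\text{for all }\theta\in\R^{\Ical}.
\end{equation}
\end{lem}


\section{Quantitative Approximation of Differential Inclusions}
\label{section:Main}

\subsection{Solutions and hypotheses}

Let $V:[0,T]\times\Pcal_p(\R^d)\rightrightarrows C^0$ have nonempty closed values. We use the notion of solution of \cite{BF21,BF24}, to which we add a count of the switches.

\begin{Def}[Solutions and $N$-piece solutions]
A curve $\mu(\cdot)\in C^0([0,T],\Pcal_p(\R^d))$ with $\mu(0)=\mu^0$ is a \emph{solution} of \eqref{eq:Inc} if it solves the continuity equation driven by a measurable map $v:[0,T]\to C^0$ such that $v(t)\in V(t,\mu(t))$ for almost every $t$. One then calls $(\mu(\cdot),v(\cdot))$ a \emph{trajectory-selection pair}. It is an \emph{$N$-piece solution} if $[0,T]$ can be divided into at most $N$ intervals in the interior of which $v(\cdot)$ is continuous. \emph{Relaxed solutions} are the solutions of \eqref{eq:Inc} with $\co V$ in place of $V$.
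\end{Def}

If $V$ is a fixed finite set of fields, an $N$-piece solution is one that changes field at most $N-1$ times. In general the set $V(t,\mu(t))$ moves, so that selections cannot be required to be piecewise constant.

The following assumptions are the global form of those of \cite{BF21}, as in \cite{BF24,BFViab}.

\begin{hyp}[\textbf{CI}]
There exist $m,l,L\in L^1([0,T],\R_+)$ such that the following holds for almost every $t$ and all $\mu,\nu\in\Pcal_p(\R^d)$.
\begin{enumerate}
\item[$(i)$] The set-valued map $V(\cdot,\mu)$ is measurable.
\item[$(ii)$] Each $v\in V(t,\mu)$ satisfies $|v(x)|\le m(t)(1+|x|+\M_p(\mu))$ for all $x\in\R^d$.
\item[$(iii)$] Each $v\in V(t,\mu)$ satisfies $\Lip(v)\le l(t)$.
\item[$(iv)$] For each $v\in V(t,\mu)$, there is $v'\in V(t,\nu)$ with $\|v-v'\|_\infty\le L(t)W_p(\mu,\nu)$.
\end{enumerate}
\end{hyp}

To count switches we need one more assumption. It follows from \textbf{(CI)} when $V$ does not depend on time, since $m,l,L$ can then be taken constant.

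\begin{hypsing}[\textbf{BV}]
Conditions \textnormal{\textbf{(CI)}}-$(ii),(iii),(iv)$ hold for every $t$, and $m,l,L$ are bounded by a constant $\kappa$. Moreover, there is a continuous nondecreasing function $\vartheta:[0,T]\to[0,\kappa]$ such that for all $s,t,\mu$ and each $v\in V(s,\mu)$, some $v'\in V(t,\mu)$ satisfies
\begin{equation*}
\|v-v'\|_*\le(1+\M_p(\mu))\,|\vartheta(t)-\vartheta(s)|.
\end{equation*}
\end{hypsing}

\begin{rmk}[On the regularity in time]
\label{rmk:Time}
Under \textbf{(CI)} alone there may be no $N$-piece solution at all. Take $V(t,\mu)=\{\mathbf 1_E(t)e_1\}$, where both $E$ and its complement meet every interval in positive measure.
\end{rmk}

We note three consequences of \textbf{(CI)}. First, the values of $V(t,\cdot)$ are compact for almost every $t$. Second, $\dist(v,V(t,\mu))$ is measurable in $t$ and continuous in $\mu$, so $t\mapsto V(t,\mu(t))$ is measurable along any continuous curve. Third, $\co V$ satisfies \textbf{(CI)} with the same $m,l,L$. Indeed, $(i)$ follows from Theorem \ref{thm:Selection}-(a) by taking rational convex combinations, and $(ii),(iii)$ are clear. For $(iv)$, the sum of the compact convex set $\co V(t,\nu)$ and of the $\|\cdot\|_\infty$-ball of radius $L(t)W_p(\mu,\nu)$ is closed, convex and contains $V(t,\mu)$.

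\begin{prop}[A priori estimates]
\label{prop:Apriori}
Assume \textnormal{\textbf{(CI)}} and \textnormal{\textbf{(BV)}}, and put $\omega(t):=t+\vartheta(t)$. Let $\mu(\cdot)\in C^0([a,b],\Pcal_p(\R^d))$ be driven by a measurable $v(\cdot)$ such that, for almost every $t$, one has $v(t)\in\co V(s,\mu(s))$ for some $s\in[a,t]$. Let $X$ be the flow of $v$ starting at time $a$. Then for all $s,t\in[a,b]$,
\begin{equation}
\label{eq:Apriori}
\begin{gathered}
\M_p(\mu(t))\le C,\qquad\co V(t,\mu(t))\subset C\,\BL,\qquad X_t\in C\,\BL,\\
\|X_t-X_s\|_*+W_p(\mu(t),\mu(s))\le C|t-s|,
\end{gathered}
\end{equation}
and every element of $V(s,\mu(s))$ is within $\|\cdot\|_*$-distance $C|\omega(t)-\omega(s)|$ of an element of $V(t,\mu(t))$. The constant $C$ depends only on $T$, $\kappa$ and an upper bound for $\M_p(\mu(a))$.
\end{prop}

\begin{proof}
By \textbf{(CI)}-$(ii)$ and Minkowski's inequality, $y(t):=1+\max_{s\in[a,t]}\M_p(\mu(s))$ satisfies $y(t)\le y(a)+2\kappa\int_a^ty(s)\dd s$. Gr\"onwall's lemma bounds the moments, and hence the velocities. The bounds on the flow follow from Gr\"onwall's lemma again, and that on $W_p$ from \eqref{eq:Wp}. The last assertion then follows from \textbf{(BV)} and \textbf{(CI)}-$(iv)$.
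\end{proof}

\subsection{Filippov Theorem with optimal constants}

We call $(\nu(\cdot),w(\cdot))$ a \emph{reference pair} if $\nu(\cdot)\in C^0([0,T],\Pcal_p(\R^d))$ solves \eqref{eq:CE} for a Borel field $w$ with $\int_0^T\|w(t)\|_{L^p(\nu(t))}\dd t<+\infty$. No continuity of $w$ is required. The \emph{mismatch} and the \emph{relaxed mismatch} of the pair are
\begin{equation*}
\eta(t):=\min_{v\in V(t,\nu(t))}\|v-w(t)\|_{L^p(\nu(t))}\qquad\text{and}\qquad\bar\eta(t):=\min_{v\in\co V(t,\nu(t))}\|v-w(t)\|_{L^p(\nu(t))}.
\end{equation*}
Under \textbf{(CI)}, these minima are attained for almost every $t$ by compactness. They are measurable by Theorem \ref{thm:Selection}-(a) and integrable by \textbf{(CI)}-$(ii)$. With $\Lambda(t):=\int_0^t(l(s)+L(s))\dd s$, we set
\begin{equation*}
\D_\eta(t):=e^{\Lambda(t)}W_p(\mu^0,\nu(0))+\int_0^te^{\Lambda(t)-\Lambda(s)}\eta(s)\dd s,
\end{equation*}
and we define $\D_{\bar\eta}\le\D_\eta$ in the same way.

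\begin{thm}
\label{thm:Filippov}
Assume \textnormal{\textbf{(CI)}}. For every reference pair and every $\mu^0\in\Pcal_p(\R^d)$, there is a trajectory-selection pair of \eqref{eq:Inc} such that
\begin{equation}
\label{eq:Filippov}
W_p(\mu(t),\nu(t))\le\D_\eta(t)
\end{equation}
for all $t\in[0,T]$, and $\|v(t)-w(t)\|_{L^p(\nu(t))}\le\eta(t)+L(t)\D_\eta(t)$ for almost every $t$.
\end{thm}

The proof has three steps. The first iterate is compared with $\nu(\cdot)$ through a coupling which is fixed at time zero. All the later iterates start from $\mu^0$, so their flows can be compared pointwise.

\begin{proof}
\textbf{Step 1: The first iterate.} By Theorem \ref{thm:Selection}-(b), there is a measurable selection $v_1(t)\in V(t,\nu(t))$ which attains $\eta(t)$. Let $X^1$ be its flow and $\mu_1(t):=(X^1_t)_\#\mu^0$. Let $\sigma(\cdot)$ represent $\nu(\cdot)$ as in Theorem \ref{thm:Superposition}. Gluing its law with an optimal plan \cite[Lemma 5.3.2]{AGS}, we may assume that the same probability space carries a variable $\xi$ of law $\mu^0$ with $\E|\xi-\sigma(0)|^p=W_p^p(\mu^0,\nu(0))$. By Gr\"onwall's lemma, almost surely
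\begin{equation*}
|X^1_t(\xi)-\sigma(t)|\le e^{\int_0^tl}\,|\xi-\sigma(0)|+\int_0^te^{\int_s^tl}\,\big|v_1(s,\sigma(s))-w(s,\sigma(s))\big|\dd s.
\end{equation*}
Minkowski's inequality gives $W_p(\mu_1(t),\nu(t))\le\delta_0(t)$, where $\dot\delta_0=l\delta_0+\eta$ and $\delta_0(0)=W_p(\mu^0,\nu(0))$.

\medskip\noindent
\textbf{Step 2: Iteration.} Put $\mu_0(\cdot):=\nu(\cdot)$, and for $n\ge1$ define $\delta_n$ by $\dot\delta_n=l\delta_n+L\delta_{n-1}$ and $\delta_n(0)=0$. Suppose that we have a measurable selection $v_n(t)\in V(t,\mu_{n-1}(t))$ with flow $X^n$, and that $\mu_n(t):=(X^n_t)_\#\mu^0$ satisfies $W_p(\mu_n(t),\mu_{n-1}(t))\le\delta_{n-1}(t)$. By \textbf{(CI)}-$(iv)$ and Theorem \ref{thm:Selection}-(b), there is a measurable selection $v_{n+1}(t)\in V(t,\mu_n(t))$ with
\begin{equation*}
\|v_{n+1}(t)-v_n(t)\|_\infty\le L(t)\delta_{n-1}(t).
\end{equation*}
Gr\"onwall's lemma yields $\|X^{n+1}_t-X^n_t\|_\infty\le\delta_n(t)$. Hence $W_p(\mu_{n+1}(t),\mu_n(t))\le\delta_n(t)$, and the induction continues.

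\medskip\noindent
\textbf{Step 3: Passage to the limit.} Each partial sum $y:=\delta_0+\dots+\delta_n$ satisfies $\dot y\le(l+L)y+\eta$, so that $\sum_{n\ge0}\delta_n\le\D_\eta$. Therefore $X^n_t$ converges uniformly on $\R^d$ to some $X_t$ for every $t$, and $v_n(t)$ converges uniformly to some $v(t)$ for almost every $t$. Moreover,
\begin{equation*}
\|X^n_t-X^1_t\|_\infty\le\D_\eta(t)\qquad\text{and}\qquad\|v_n(t)-v_1(t)\|_\infty\le L(t)\D_\eta(t).
\end{equation*}
By dominated convergence, $X$ is the flow of $v$. The measure $\mu(t):=(X_t)_\#\mu^0$ is the $W_p$-limit of $\mu_n(t)$, so \textbf{(CI)}-$(iv)$ and the closedness of the values give $v(t)\in V(t,\mu(t))$ almost everywhere. Both estimates now follow from the triangle inequality.
\end{proof}

\begin{rmk}[Optimality of the constants]
Let $l,L,\eta\in L^1([0,T],\R_+)$, and let $V(t,\mu)$ consist of the single field $x\mapsto l(t)x+L(t)\int z\dd\mu(z)$. Take for $\mu^0$ the Dirac mass at the origin, and for $\nu(t)$ the Dirac mass at $y(t)e_1$, where $\dot y=(l+L)y+\eta$ and $y(0)\ge0$. The mismatch is $\eta$, the only solution is $\mu(t)\equiv\mu^0$, and \eqref{eq:Filippov} is an equality at all times.
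\end{rmk}

\begin{rmk}[The local hypotheses of \cite{BF21}]
\label{rmk:Local}
In \cite{BF21}, $V$ is defined on compactly supported measures and satisfies hypotheses \textbf{(DI)}, in which the Lipschitz constants $l_K,L_K$ depend on a ball $K$. This setting reduces to ours. Suppose that $\mu^0$ is supported in $B(0,r)$ and each $\nu(t)$ in $B(0,R_\nu)$. Let $\pi_K$ be the projection onto the centred ball $K$ of radius $\max\{R_\nu,(1+r)e^{2\|m\|_1}\}$, and put
\begin{equation*}
\widetilde V(t,\mu):=\big\{v\circ\pi_K~\text{s.t.}~v\in V(t,(\pi_K)_\#\mu)\big\}.
\end{equation*}
Then $\widetilde V$ satisfies \textbf{(CI)} with $m,l_K,L_K$. Along any of its solutions, $\rho(t):=\max_{|x|\le r}|X_t(x)|$ obeys $\rho(t)\le r+\int_0^tm(1+2\rho)$. These solutions thus stay in $K$, where the two inclusions coincide. Hence Theorem \ref{thm:Filippov} holds under \textbf{(DI)}. So does Theorem \ref{thm:Relax} below whenever $\widetilde V$ satisfies \textbf{(BV)}, for instance if $V$ is autonomous.

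The bound in \cite[Theorem 4]{BF21} is $A\exp(A\int_0^tL_K)\,(W_p(\mu^0,\nu(0))+\int_0^t\eta_\nu)$, where $\eta_\nu\ge\eta$ is the mismatch in supremum norm and $A:=2^{(p-1)/p}\exp\big(\frac{2^{p-1}}p(\int_0^tl_K)^p\big)$. Since $A\ge\exp(\int_0^tl_K)$, it is implied by \eqref{eq:Filippov}.\footnote{The estimates of \cite{BF21} are derived from its Lemma 1 (in the arXiv version), which asserts that two superposition measures admit a coupling that is optimal at all times. We avoid it, because such a coupling need not exist. In $\R^2$, let $\mu(t)=\frac12(\delta_{e_1}+\delta_{-e_1})$ be at rest and let $\nu(t)$ be its rotation by the angle $\pi t$. The coupling which is optimal at $t=0$ has cost $2$ at $t=1$, although $\mu(1)=\nu(1)$.}
\end{rmk}

\subsection{Relaxation Theorem with a rate}

We come to the main result of the article.

\begin{thm}
\label{thm:Relax}
Assume \textnormal{\textbf{(CI)}} and \textnormal{\textbf{(BV)}}, and let $\mu^0\in\Pcal_q(\R^d)$ for some $q>p$. There is a constant $C$, depending only on $d,p,q,T,\kappa$ and an upper bound for $\M_q(\mu^0)$, with the following property. For every reference pair $(\nu(\cdot),w(\cdot))$ and every $N\ge1$, the inclusion \eqref{eq:Inc} has an $N$-piece solution such that
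\begin{equation}
\label{eq:Main}
W_p(\mu(t),\nu(t))\le\D_{\bar\eta}(t)+C\,r_d(N)
\end{equation}
for all $t\in[0,T]$. In particular, every relaxed solution starting from $\mu^0$ lies within uniform distance $Cr_d(N)$ of an $N$-piece solution.
\end{thm}

Between two switches, we shall follow the moving set of velocities by means of the next lemma. It is the counterpart for \eqref{eq:Inc} of the existence of classical solutions in \cite{Filippov}.

\begin{lem}[Solutions without switches]
\label{lem:NoSwitch}
Assume \textnormal{\textbf{(CI)}} and \textnormal{\textbf{(BV)}}. Let $0\le a<b\le T$, $\mu_a\in\Pcal_p(\R^d)$ and $v_a\in V(a,\mu_a)$. There is a trajectory-selection pair on $[a,b]$ with $\mu(a)=\mu_a$, $v(a)=v_a$ and
\begin{equation*}
\|v(t)-v(s)\|_*\le C|\omega(t)-\omega(s)|\qquad\text{for all }s,t\in[a,b],
\end{equation*}
where $\omega$ and $C$ are as in Proposition \ref{prop:Apriori}.
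\end{lem}

\begin{proof}
Divide $[a,b]$ into $k$ equal intervals with endpoints $s_0<\dots<s_k$. Start from $\mu^k(a):=\mu_a$ and $v^k(a):=v_a$. On $[s_j,s_{j+1})$, keep $v^k(t):=v^k(s_j)$ and transport the measure by this field. Then use Proposition \ref{prop:Apriori} to choose $v^k(s_{j+1})\in V(s_{j+1},\mu^k(s_{j+1}))$ with
\begin{equation*}
\|v^k(s_{j+1})-v^k(s_j)\|_*\le C\big(\omega(s_{j+1})-\omega(s_j)\big).
\end{equation*}
The maps $v^k(\cdot)$ take values in the compact set $C\,\BL$. As $\omega$ is continuous and increasing, they satisfy $\|v^k(t)-v^k(s)\|_*\le C|\omega(t)-\omega(s)|+o(1)$ uniformly in $s,t$. The diagonal argument of the Ascoli-Arzel\`a theorem provides a subsequence along which $v^k(t)\to v(t)$ in $C^0$ for every $t$, and the limit has the stated modulus of continuity.

The corresponding flows satisfy $|X^k_t(x)-X_t(x)|\le e^{\kappa T}\int_a^b|v^k-v|(s,X_s(x))\dd s$. By dominated convergence, $\mu^k(t)\to\mu(t):=(X_t)_\#\mu_a$ in $W_p$. Finally $v^k(t)\in V(s_j,\mu^k(s_j))$ for a node $s_j$ tending to $t$. By \textbf{(BV)}, \textbf{(CI)}-$(iv)$ and \eqref{eq:Apriori}, the $\|\cdot\|_*$-distance from $v^k(t)$ to the closed set $V(t,\mu(t))$ tends to zero, so $v(t)\in V(t,\mu(t))$.
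\end{proof}

The proof of Theorem \ref{thm:Relax} also has three steps. In Step 1 we read the admissible fields along a relaxed flow, which turns the choice of the switches into the linear problem solved by Proposition \ref{prop:Sparse}. In Step 2 we build a solution whose velocity tracks the resulting schedule, and in Step 3 we compare the two flows.

\begin{proof}[Proof (of Theorem \ref{thm:Relax})]
Theorem \ref{thm:Filippov}, applied to $\co V$, gives a relaxed pair $(\bar\mu(\cdot),\bar v(\cdot))$ starting from $\mu^0$ with $W_p(\bar\mu(t),\nu(t))\le\D_{\bar\eta}(t)$. Let $\bar X$ be its flow. It suffices to find an $N$-piece solution within $Cr_d(N)$ of $\bar\mu(\cdot)$. For $N\le3$ this follows from Lemma \ref{lem:NoSwitch} and \eqref{eq:Apriori}. For $N\ge4$ we take $n:=\lfloor N/4\rfloor$, and note that $\frac1{2n}\le r_d(n)\le8r_d(N)$ by \eqref{eq:Monotone}. Below, $C$ may change from line to line but keeps the stated dependence. By \eqref{eq:Apriori}, every $g\in C^0$ satisfies
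\begin{equation}
\label{eq:Compose}
\|g\circ\bar X_t\|_{L^p(\mu^0)}\le C\|g\|_*.
\end{equation}

\medskip\noindent
\textbf{Step 1: Choice of the schedule.} With $t_i$ and $I_i$ as in Proposition \ref{prop:Sparse}, put $V_i:=V(t_i,\bar\mu(t_i))$ and $\omega_i:=\omega(t_{i+1})-\omega(t_i)$. Then
\begin{equation}
\label{eq:Omega}
|I_i|\le\omega_i\qquad\text{and}\qquad\sum_i|I_i|\,\omega_i\le\frac{T(T+\kappa)}n.
\end{equation}
The set $\co V_i+\{g~\text{s.t.}~\|g\|_*\le C\omega_i\}$ is closed and convex. By Proposition \ref{prop:Apriori}, it contains $V(t,\bar\mu(t))$ for all $t\in I_i$. It therefore contains $\bar v(t)$ for almost every $t\in I_i$, and also the mean of $\bar v(\cdot)$ over $I_i$. Hence there is $\bar u_i\in\co V_i$ such that
\begin{equation}
\label{eq:Mean}
\Big\|\int_{I_i}(\bar u_i-\bar v(s))\dd s\Big\|_*\le C|I_i|\,\omega_i.
\end{equation}

The sets $F_i:=\{u\circ\bar X_{t_i}~\text{s.t.}~u\in V_i\}$ lie in $C\,\BL$, and $\bar u_i\circ\bar X_{t_i}\in\co F_i$. Write $\tau(s):=t_i$ and $\bar u(s):=\bar u_i$ for $s\in I_i$. After rescaling, Proposition \ref{prop:Sparse} gives a step selection $u(\cdot)$ of $V_0,\dots,V_{n-1}$, with at most $4n\le N$ pieces, for which the first term on the right of
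\begin{equation*}
\begin{aligned}
\int_0^t(u-\bar v)(s)\circ\bar X_s\dd s&=\int_0^t(u-\bar u)(s)\circ\bar X_{\tau(s)}\dd s+\int_0^t(\bar u-\bar v)(s)\circ\bar X_{\tau(s)}\dd s\\
&\quad+\int_0^t\Big((u-\bar v)(s)\circ\bar X_s-(u-\bar v)(s)\circ\bar X_{\tau(s)}\Big)\dd s
\end{aligned}
\end{equation*}
has $L^p(\mu^0)$-norm at most $Cr_d(n)$ for all $t$. In the second term, the intervals $I_i\subset[0,t]$ contribute at most $C/n$ in total by \eqref{eq:Compose}, \eqref{eq:Omega} and \eqref{eq:Mean}. The remaining interval has length at most $T/n$, so it also contributes at most $C/n$. The third term is at most $C/n$ because $(u-\bar v)(s)$ is $2\kappa$-Lipschitz and $\|\bar X_s-\bar X_{\tau(s)}\|_*\le C/n$. Thus
\begin{equation}
\label{eq:Schedule}
\sup_{t\in[0,T]}\Big\|\int_0^t(u-\bar v)(s)\circ\bar X_s\dd s\Big\|_{L^p(\mu^0)}\le Cr_d(N).
\end{equation}

\medskip\noindent
\textbf{Step 2: Construction of the solution.} We treat the pieces of $u(\cdot)$ from left to right. Let $[a,b)\subset I_i$ be a piece, and suppose that a solution starting from $\mu^0$ has been built on $[0,a]$. Proposition \ref{prop:Apriori}, applied on the whole of $[0,a]$, bounds $\M_p(\mu(a))$ independently of the piece. Since $u(a)\in V(t_i,\bar\mu(t_i))$, hypotheses \textbf{(BV)} and \textbf{(CI)}-$(iv)$ provide $v_a\in V(a,\mu(a))$ with
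\begin{equation*}
\|v_a-u(a)\|_*\le C\big(\omega_i+W_p(\mu(a),\bar\mu(t_i))\big).
\end{equation*}
We extend the solution to $[a,b]$ by Lemma \ref{lem:NoSwitch}. This produces an $N$-piece solution $(\mu(\cdot),v(\cdot))$ on $[0,T]$. Both $\mu(\cdot)$ and $\bar\mu(\cdot)$ are $C$-Lipschitz and $|I_i|\le\omega_i$, so the estimate of Lemma \ref{lem:NoSwitch} gives
\begin{equation}
\label{eq:Track}
\|v(t)-u(t)\|_*\le C\big(\omega_i+W_p(\mu(t),\bar\mu(t))\big)\qquad\text{for all }i\text{ and }t\in I_i.
\end{equation}

\medskip\noindent
\textbf{Step 3: Comparison of the flows.} Let $X$ be the flow of $v$ and $y(t):=\|X_t-\bar X_t\|_{L^p(\mu^0)}$, so that $W_p(\mu(t),\bar\mu(t))\le y(t)$. We have
\begin{equation*}
X_t-\bar X_t=\int_0^t\big(v(s)\circ X_s-v(s)\circ\bar X_s\big)\dd s+\int_0^t(v-u)(s)\circ\bar X_s\dd s+\int_0^t(u-\bar v)(s)\circ\bar X_s\dd s.
\end{equation*}
In $L^p(\mu^0)$, the first term is at most $\kappa\int_0^ty$. The second is at most $C\int_0^ty+C/n$ by \eqref{eq:Compose}, \eqref{eq:Omega} and \eqref{eq:Track}. The third is controlled by \eqref{eq:Schedule}. Gr\"onwall's lemma yields $y(t)\le Cr_d(N)$, which proves \eqref{eq:Main}. For the last assertion, a relaxed solution starting from $\mu^0$ is a reference pair with $\D_{\bar\eta}\equiv0$.
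\end{proof}

\subsection{Optimality of the rate}

In this subsection $T=1$, and $V$ is a set of $1$-Lipschitz fields which does not depend on $(t,\mu)$. All the examples satisfy \textbf{(CI)} and \textbf{(BV)} with $\kappa=1$, for every $p$. A lower bound in $W_1$ is also a lower bound in $W_p$.

\begin{thm}
\label{thm:Lower}
For every $d\ge1$, there is $c_d>0$ such that the following holds.
\begin{enumerate}
\item[\textnormal{(a)}] For each $N\ge1$, there are a finite set $V$ of $1$-Lipschitz fields bounded by $1$ and a probability measure $\mu^0$ on $[0,1]^d$, such that the constant curve $\mu^0$ is a relaxed solution, while every $N$-piece solution of \eqref{eq:Inc} satisfies
\begin{equation*}
\max_{t\in[0,1]}W_1(\mu(t),\mu^0)\ge c_d\,r_d(N).
\end{equation*}
\item[\textnormal{(b)}] For each positive sequence $\gamma_N\to0$, there are a compact set $V$ of $1$-Lipschitz fields bounded by $1$ and a compactly supported $\mu^0$, such that the constant curve $\mu^0$ is a relaxed solution and, for infinitely many $N$, every $N$-piece solution satisfies $\max_{t\in[0,1]}W_1(\mu(t),\mu^0)\ge\gamma_Nr_d(N)$.
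\end{enumerate}
\end{thm}

In Step 1 we build fields which are constant near each atom of $\mu^0$, so that small displacements are linear in the time spent on each field. Step 2 shows that these times cannot stay close to their relaxed values, which proves (a). In Step 3 we assemble rescaled copies of these examples to get (b).

\begin{proof}
The positive constants $c,C$ in this proof depend only on $d$.

\medskip\noindent
\textbf{Step 1: Construction of the system.} We apply Lemma \ref{lem:Family} with the following set of scales.
\begin{itemize}
\item If $d=1$, then $\Jcal:=\{1\}$.
\item If $d=2$, then $\Jcal:=\{1,\dots,J\}$, where $J\ge1$ is the least integer with $b^{4J}\ge N$.
\item If $d\ge3$, then $\Jcal:=\{J\}$, where $J\ge1$ is the least integer with $b^{dJ}\ge N$.
\end{itemize}
In all three cases,
\begin{equation}
\label{eq:Count}
\#\Ical\le CN\qquad\text{and}\qquad A^2:=\sum_{i\in\Ical}a_i^2\ge\frac1{200}\sum_{j\in\Jcal}b^{j(d-2)}\ge c\,N^2r_d(N)^2.
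\end{equation}
Put $\lambda_i:=a_i^2/A^2$. These weights sum to one, and $\lambda_i\le\frac12$ because each scale carries at least two indices. Let $\bar f:=\sum_i\lambda_if_i$, $\zeta:=(8\pi\sqrt d\,b)^{-1}$ and $g_i:=\zeta(f_i-\bar f)$. On $S$, the function $g_i$ is $\frac12$-Lipschitz and bounded by $1$. If $d\ne2$, we even have $|g_i|\le2\zeta b^{-J}<h/4$.

Extend $g_i$ by the constant $g_i(x)$ on each ball $B(x,h/4)$ with $x\in S$, and by zero outside $Q:=(-1,2)^d$. The balls centred at $x\ne x'$ are at distance at least $|x-x'|/2$ from each other, and at distance at least $1$ from $\R^d\setminus Q$. This partial extension is therefore $1$-Lipschitz. By McShane's theorem and a truncation, it extends to a $1$-Lipschitz function on $\R^d$ bounded by $1$. We set $V:=\{g_ie_1~\text{s.t.}~i\in\Ical\}$. Since $\sum_i\lambda_ig_i$ vanishes on $S$, the constant curve $\mu^0$ is a relaxed solution.

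\medskip\noindent
\textbf{Step 2: Proof of (a).} Consider an $N$-piece solution, with flow $X$. As $V$ is finite, its velocity is $g_{i(t)}e_1$, where $i(\cdot)$ is constant on each of at most $N$ intervals. The function $\phi:=\dist(\cdot\,,S\cup(\R^d\setminus Q))$ is $1$-Lipschitz and vanishes on $S$. By \eqref{eq:Wp}, it is enough to prove that
\begin{equation}
\label{eq:Delta}
\max_{t\in[0,1]}\Delta(t)\ge c_d\,r_d(N),\qquad\text{where}\quad\Delta(t):=\int\phi\dd\mu(t).
\end{equation}
Note that $\phi(z)=|z-x|$ when $x\in S$ and $z\in B(x,h/4)$.

Suppose first that $|X_t(x)-x|=h/4$ for some $x\in S$ and $t\in[0,1]$. The bound on $|g_i|$ forces $d=2$. In that case $h\ge b^{-2}N^{-1/4}$ and each atom has mass $h^2$, so $\Delta(t)\ge h^3/4\ge cN^{-3/4}\ge c\,r_2(N)$.

Otherwise, every particle stays in its own ball. Setting $E_i(t):=\int_0^t(\mathbf 1_{\{i(s)=i\}}-\lambda_i)\dd s$, we then have $X_t(x)-x=\zeta\sum_iE_i(t)f_i(x)\,e_1$ for $x\in S$. By \eqref{eq:Family},
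\begin{equation*}
\Delta(t)^2\ge c\sum_{i\in\Ical}a_i^2E_i(t)^2.
\end{equation*}
Let $n_i$ be the number of intervals on which $i(\cdot)=i$, and put $k_i:=2n_i+1$. Then $[0,1]$ splits into at most $k_i$ intervals on which $E_i$ is affine, with slope $-\lambda_i$ or $1-\lambda_i\ge\lambda_i$. On such an interval of length $\ell$, the integral of $E_i^2$ is at least $\lambda_i^2\ell^3/12$. By convexity, $\int_0^1E_i^2\ge\lambda_i^2/(12k_i^2)$. Using $a_i^2=A^2\lambda_i$ and then Jensen's inequality, we obtain
\begin{equation*}
\int_0^1\Delta(t)^2\dd t\ge cA^2\sum_{i\in\Ical}\lambda_i\Big(\frac{k_i}{\lambda_i}\Big)^{-2}\ge cA^2\Big(\sum_{i\in\Ical}k_i\Big)^{-2}\ge\frac{cA^2}{(2N+\#\Ical)^2}.
\end{equation*}
Together with \eqref{eq:Count}, this proves \eqref{eq:Delta}.

\medskip\noindent
\textbf{Step 3: Proof of (b).} Choose $N_1<N_2<\dots$ with $\gamma_{N_k}\le4^{-k}c_d$. Move the example built for $N_k$ by the map $x\mapsto2^{-k}(x+10e_1)$, multiplying its velocities by $2^{-k}$. This gives a measure $\mu^0_k$ and a finite set $V_k$ of $1$-Lipschitz fields, which are bounded by $2^{-k}$ and vanish outside the image $Q_k$ of $Q$. The open cubes $Q_k$ are pairwise disjoint and their union is bounded. Put
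\begin{equation*}
\mu^0:=\sum_{k\ge1}2^{-k}\mu^0_k\qquad\text{and}\qquad V:=\Big\{\sum_{k\ge1}v_k~\text{s.t.}~v_k\in V_k\text{ for all }k\Big\}.
\end{equation*}
The set $V$ is compact, its elements are $1$-Lipschitz and bounded by $1$, and $\co V$ contains a field which vanishes $\mu^0$-almost everywhere. Each $Q_k$ is invariant under all admissible flows. The restriction of an $N_k$-piece solution to $Q_k$ is thus $2^{-k}$ times an $N_k$-piece solution of the $k$-th system. Testing with the rescaled function $\phi$ of that system, which vanishes outside $Q_k$, we deduce from \eqref{eq:Delta} that $\max_tW_1(\mu(t),\mu^0)\ge4^{-k}c_d\,r_d(N_k)\ge\gamma_{N_k}r_d(N_k)$.
\end{proof}

\begin{rmk}[On the moment condition]
\label{rmk:Moment}
Theorem \ref{thm:Relax} is false for $q=p$. To see this, apply Lemma \ref{lem:Signs} with $M=200N$, and let $\bar\epsilon$ be the mean of the $2N$ vectors $\epsilon^\alpha$. Let $\mu^0$ put the mass $2^{-jp}/M$ at $2^je_1$ for $1\le j\le M$, and the rest at the origin, so that $\M_p(\mu^0)=1$. Let $v_\alpha$ vanish at the origin and be equal to $\frac{2^j}{100}(\epsilon^\alpha_j-\bar\epsilon_j)e_1$ on $B(2^je_1,2^{j-3})$. These fields extend to $1$-Lipschitz fields on $\R^d$, and the constant curve $\mu^0$ is a relaxed solution for $V:=\{v_\alpha\}_\alpha$. No particle leaves its ball before time $1$.

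If an $N$-piece solution spends the time $\tau_\alpha$ on $v_\alpha$, then at least $N$ of the $\tau_\alpha$ vanish. Hence
\begin{equation*}
W_p(\mu(1),\mu^0)\ge\big\|\dist(\cdot\,,\supp\,\mu^0)\big\|_{L^p(\mu(1))}\ge\frac1{100}\Big\|\sum_\alpha\Big(\tau_\alpha-\frac1{2N}\Big)\epsilon^\alpha\Big\|_1\ge\frac1{1600\sqrt N},
\end{equation*}
which is not $O(r_d(N))$.
\end{rmk}


\section{Application to a Mean-Field Optimal Control Problem}
\label{section:Control}

When the inclusion comes from a control system, the switches can be placed in the control itself. Let $U$ be a compact metric space, for instance a compact family of feedback laws as in \cite[Section 4]{BF21}. Given $f:[0,T]\times\Pcal_p(\R^d)\times U\to C^0$, we minimise a cost $\varphi(\mu(\cdot))$ over the solutions of
\begin{equation}
\label{eq:Control}
\partial_t\mu(t)+\Div\Big(f(t,\mu(t),\alpha(t))\mu(t)\Big)=0,\qquad\mu(0)=\mu^0,\qquad\alpha(t)\in U.
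\end{equation}

\begin{hyp}[\textbf{OCP}]
The map $f(t,\mu,\cdot)$ is continuous for all $(t,\mu)$. The single-valued maps $f(\cdot,\cdot,\alpha)$ satisfy \textnormal{\textbf{(CI)}} and \textnormal{\textbf{(BV)}} with $m,l,L,\kappa,\vartheta$ independent of $\alpha\in U$. The cost $\varphi:C^0([0,T],\Pcal_p(\R^d))\to\R$ is Lipschitz for the uniform distance.
\end{hyp}

The set-valued map $V(t,\mu):=f(t,\mu,U)$ then satisfies \textbf{(CI)} and \textbf{(BV)}. Let $\Vcal_{\co}$ be the infimum of $\varphi$ over its relaxed solutions. Let $\Vcal_N$ be the infimum over the solutions of \eqref{eq:Control} whose control is constant on each of at most $N$ intervals. The value of the problem with measurable controls lies between these two numbers.

\begin{thm}[Piecewise constant controls]
\label{thm:Control}
Assume \textnormal{\textbf{(OCP)}}, and let $\mu^0\in\Pcal_q(\R^d)$ with $q>p$. Then for all $N\ge1$,
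\begin{equation*}
0\le\Vcal_N-\Vcal_{\co}\le C\,\Lip(\varphi)\,r_d(N),
\end{equation*}
where $C$ has the same dependence as in Theorem \ref{thm:Relax}. In particular, it does not depend on $U$.
\end{thm}

\begin{proof}
For a piecewise constant control, \eqref{eq:Control} has a solution by Lemma \ref{lem:NoSwitch} applied on each interval. The first inequality is clear, and the second follows from \eqref{eq:Apriori} when $N\le3$. Let $N\ge4$, let $\bar\mu(\cdot)$ be a relaxed solution, and let $u(\cdot)$ be the schedule built in Step 1 of the proof of Theorem \ref{thm:Relax}. For $t\in I_i$ we can write $u(t)=f(t_i,\bar\mu(t_i),\alpha(t))$, with $\alpha(\cdot)$ constant on each piece. Let $\mu(\cdot)$ solve \eqref{eq:Control} for this control. By \textbf{(OCP)} and \eqref{eq:Apriori}, the velocity $v(t):=f(t,\mu(t),\alpha(t))$ satisfies \eqref{eq:Track}. Step 3 of the same proof gives $\max_tW_p(\mu(t),\bar\mu(t))\le Cr_d(N)$, and it remains to take the infimum over $\bar\mu(\cdot)$.
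\end{proof}

The examples of Theorem \ref{thm:Lower}-(a), with $U=\Ical$ and $\varphi(\mu(\cdot))=\max_tW_1(\mu(t),\mu^0)$, show that this rate is optimal under \textbf{(OCP)}. We do not claim that it is optimal for costs which depend only on the final state.


\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of the Balancing Results}
\label{appendix}

\begin{proof}[Proof (of Lemma \ref{lem:Balance})]
For $z\in\R^n$, write $F_z:=\sum_iz_if_i$, and let $\eb_1,\dots,\eb_n$ be the canonical basis of $\R^n$. Put $\beta:=n\,r_d(n)$ and $s:=q/p-1>0$.

\medskip\noindent
\textbf{Step 1: A Euclidean norm on the coefficients.} We construct a norm $\|\cdot\|_H$ on $\R^n$, coming from a scalar product, such that $\|\eb_i\|_H\le1$ for all $i$ and
\begin{equation}
\label{eq:Domination}
|F_z(x)|\le C\beta\,(1+|x|)^{q/p}\,\|z\|_H\qquad\text{for all }z\in\R^n\text{ and }x\in\R^d.
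\end{equation}
Let $\chi(y):=\min\{1,(2-|y|)_+\}$, and for $k\ge0$ put $g_{z,k}(y):=2^{-k}\chi(y)F_z(2^ky)$. On $B(0,2)$, the map $y\mapsto2^{-k}f_i(2^ky)$ is $1$-Lipschitz and bounded by $3$. Hence $g_{\eb_i,k}$ is $4$-Lipschitz and supported in $B(0,2)$, and $\Lip(g_{z,k})\le4\sqrt n\,|z|$. Using the Hilbert-Schmidt norm on matrices, define
\begin{equation*}
\|z\|_H^2:=\frac1{C_0}\Big(|z|^2+\sum_{k\ge0}4^{-ks}\|Dg_{z,k}\|_{L^2(\R^d)}^2\Big).
\end{equation*}
We can choose $C_0$, depending only on $d$ and $s$, so that $\|\eb_i\|_H\le1$.

Given $x$, let $k\ge0$ be the least integer with $|x|\le2^k$, and put $y:=2^{-k}x$ and $g:=g_{z,k}$. Then $F_z(x)=2^kg(y)$ and $2^k\le2(1+|x|)$. Like any compactly supported Lipschitz map, $g$ satisfies
\begin{equation*}
g(y)=\frac1{\sigma_d}\int_{\R^d}Dg(y')\frac{y-y'}{|y-y'|^d}\dd y',
\end{equation*}
where $\sigma_d$ is the area of the unit sphere and $\sigma_1=2$. The integrand vanishes for $|y-y'|>3$. We split the integral at $|y-y'|=\delta:=n^{-1/d}$, using the Lipschitz bound on the inner part and the Cauchy-Schwarz inequality on the outer part. This gives
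\begin{equation*}
|g(y)|\le4\delta\sqrt n\,|z|+C\,\|Dg\|_{L^2(\R^d)}\Big(\int_\delta^3r^{1-d}\dd r\Big)^{1/2}.
\end{equation*}
The last integral is at most $3$ if $d=1$, equals $\log(3\sqrt n)$ if $d=2$, and is at most $n^{1-2/d}$ if $d\ge3$. In all cases it is at most $C\beta^2$, and $\delta\sqrt n=n^{1/2-1/d}\le C\beta$. Hence $|g(y)|\le C\beta\,2^{ks}\|z\|_H$, which proves \eqref{eq:Domination}.

\medskip\noindent
\textbf{Step 2: A truncated Gaussian density.} Let $G$ be a random vector of $\R^n$ whose density $\gamma(z)$ is proportional to $\exp(-\frac12\|z\|_H^2)$. By \eqref{eq:Domination}, each coordinate of $F_G(x)$ is a centred Gaussian variable with standard deviation at most $C\beta(1+|x|)^{q/p}$. By Fubini's theorem,
\begin{equation*}
\E\|F_G\|_{L^p(\mu^0)}^p\le C\beta^p\int(1+|x|)^q\dd\mu^0(x)\le(C_1\beta)^p.
\end{equation*}
By Markov's inequality, the set $B:=\{z~\text{s.t.}~\|F_z\|_{L^p(\mu^0)}\le8C_1\beta\}$ has Gaussian measure at least $7/8$. Let $\varrho$ be the density of $G$ conditioned on $B$, so that $\varrho\ge\mathbf 1_B\gamma$. The integral of $\min\{\gamma(z),\gamma(z+\eb_i)\}$ is the probability that a standard real Gaussian variable exceeds $\frac12\|\eb_i\|_H$ in modulus. It is at least $1-(2\pi)^{-1/2}\ge3/5$. Removing the points where $z\notin B$ or $z+\eb_i\notin B$, we get
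\begin{equation}
\label{eq:Overlap}
\int_{\R^n}\min\{\varrho(z),\varrho(z+\eb_i)\}\dd z\ge\frac35-\frac28\ge\frac13.
\end{equation}

\medskip\noindent
\textbf{Step 3: The Metropolis walk.} We now follow \cite[Section 2]{SV}. Draw $Z_0$ with density $\varrho$. Given $Z_{i-1}=z$, let $\varepsilon_i=\pm1$ with respective probabilities $\frac12\min\{1,\varrho(z\pm\eb_i)/\varrho(z)\}$, let $\varepsilon_i=0$ otherwise, and put $Z_i:=Z_{i-1}+\varepsilon_i\eb_i$. If $Z_{i-1}$ has density $\varrho$, the mass sent from $z$ to $z+\eb_i$ and the mass sent back both have density $\frac12\min\{\varrho(z),\varrho(z+\eb_i)\}$. By induction, every $Z_i$ has density $\varrho$, and so lies in $B$ almost surely. Consequently, almost surely,
\begin{equation*}
\Big\|\sum_{i=1}^k\varepsilon_if_i\Big\|_{L^p(\mu^0)}=\|F_{Z_k}-F_{Z_0}\|_{L^p(\mu^0)}\le16C_1\beta\qquad\text{for all }k\le n.
\end{equation*}
By \eqref{eq:Overlap}, each $\varepsilon_i$ equals $1$ with probability at least $1/6$. With positive probability, at least $n/6$ of them equal $1$.
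\end{proof}

\begin{proof}[Proof (of Proposition \ref{prop:Sparse})]
For a step map $g:[0,T)\to C^0$, write $[g]:=\sup_t\|\int_0^tg(s)\dd s\|_{L^p(\mu^0)}$.

\medskip\noindent
\textbf{Step 1: A first step selection.} For each $i$, choose a finite convex combination of elements of $F_i$ within $1/n$ of $\bar f_i$ in $L^p(\mu^0)$. Divide $I_i$ in proportion to its weights, and give each subinterval the corresponding value. This defines a step selection $f^0$ with $[f^0-\bar f]\le CT/n\le CTr_d(n)$. Its number of pieces is finite but uncontrolled.

\medskip\noindent
\textbf{Step 2: Removing a fraction of the pieces.} Let $f$ be a step selection with $k\ge4n$ pieces. We claim that there is a step selection $f'$ with at most $23k/24$ pieces such that $[f'-f]\le CTr_d(k)$.

Inside each $I_i$, group the pieces into disjoint pairs of neighbours, leaving at most one piece out. This gives at least $(k-n)/2\ge3k/8$ pairs, and fewer than $k/8$ of them have total length greater than $8T/k$. We keep the others and number them from left to right by $j=1,\dots,P$, so that $k/4\le P\le k$.

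In the $j$-th pair, let $\ell_j\le4T/k$ be the length of the shorter piece, chosen arbitrarily in case of a tie. Let $g_j$ be the value of $f$ on it, and $g_j'$ the value on the longer piece. To each $\varepsilon_j\in\{-1,0,1\}$ we associate a move of their common endpoint.
\begin{itemize}
\item If $\varepsilon_j=1$, the longer piece absorbs the shorter one.
\item If $\varepsilon_j=-1$, the shorter piece doubles its length at the expense of the longer one.
\item If $\varepsilon_j=0$, nothing changes.
\end{itemize}
These moves produce a step selection $f'$. No move adds a piece, and each move with $\varepsilon_j=1$ removes one. The integral over the $j$-th pair changes by exactly $\varepsilon_j\ell_j(g_j'-g_j)$, and $\ell_j(g_j'-g_j)\in\frac{8T}k\BL$.

Choose the $\varepsilon_j$ by applying Lemma \ref{lem:Balance} to these $P$ fields, rescaled by $k/(8T)$. At least $P/6\ge k/24$ pieces disappear. For any $t$, the pairs contained in $[0,t]$ form an initial segment of the list, and at most one other pair meets $[0,t)$. Hence by \eqref{eq:Monotone},
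\begin{equation*}
[f'-f]\le\frac{8T}k\Big(CP\,r_d(P)+1+\M_p(\mu^0)\Big)\le CT\,r_d(k).
\end{equation*}

\medskip\noindent
\textbf{Step 3: Summing the errors.} Starting from $f^0$, apply Step 2 until fewer than $4n$ pieces remain. Let $k_0<k_1<\dots$ be the numbers of pieces of the selections to which it was applied, listed from the last to the first. Then $k_j\ge4n(24/23)^j$. By \eqref{eq:Monotone}, the accumulated error is at most
\begin{equation*}
CT\sum_jr_d(k_j)\le CT\,r_d(n)\sum_j\sqrt{n/k_j}\le CT\,r_d(n).\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof (of Lemma \ref{lem:Signs})]
Choose all the signs independently and uniformly, and write $\mathsf S\theta:=\sum_\alpha\theta_\alpha\epsilon^\alpha$. For a unit vector $\theta$, the coordinates of $\mathsf S\theta$ are independent copies of a Rademacher sum $Y$. It satisfies $\E Y^2=1$, $\E Y^4\le3$ and $\E e^{Y^2/4}\le\sqrt2$, and H\"older's inequality gives $\E|Y|\ge1/\sqrt3$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we also have $\E e^{-\lambda|Y|}\le\exp(-\lambda/\sqrt3+\lambda^2/2)$ for $\lambda\ge0$. Markov's inequality yields
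\begin{equation*}
\mathbb P\big(\|\mathsf S\theta\|_2>2\big)\le e^{-M}2^{M/2}\le e^{-M/20},\qquad\mathbb P\big(\|\mathsf S\theta\|_1<\tfrac14\big)\le e^{-\frac M2(\frac1{\sqrt3}-\frac14)^2}\le e^{-M/20}.
\end{equation*}
The unit sphere of $\R^k$ has a $\frac1{20}$-net with at most $41^k$ points, and $2\cdot41^{M/100}e^{-M/20}<1$ for $M\ge100$. For some choice of signs, neither event occurs at any point of the net. Approximating by the net, we find that on the whole sphere $\|\mathsf S\theta\|_2\le\frac{40}{19}\le3$ and $\|\mathsf S\theta\|_1\ge\frac14-\frac2{19}\ge\frac18$.
\end{proof}

\begin{proof}[Proof (of Lemma \ref{lem:Family})]
We work on $[0,1)^d$ with the Lebesgue measure. Cubes of \emph{generation} $j$ are those of the grid of side $b^{-j}$, and $\E_j$ denotes averaging over them. The even integer $b\ge200$ will be fixed at the end.

\medskip\noindent
\textbf{Step 1: Definition of the functions.} Let $\psi(x):=\sin(2\pi x_1)\prod_{k=2}^d|\sin(\pi x_k)|$. This function is $\mathbb Z^d$-periodic, bounded by $1$ and $2\pi\sqrt d$-Lipschitz. On the unit cube it has mean zero, it vanishes on the boundary, and $\int|\psi|=(2/\pi)^d$.

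For $j\in\Jcal$, take the vectors given by Lemma \ref{lem:Signs} with $M=b^{jd}$, and view them as functions $\epsilon^{j,\alpha}$ which are constant on the cubes of generation $j$. The function $x\mapsto b^{-j}\epsilon^{j,\alpha}(x)\psi(b^jx)$ vanishes on the boundaries of these cubes, so it is $2\pi\sqrt d$-Lipschitz. Let $f_{(j,\alpha)}$ be its image under $\E_{J+1}$, identified with a function on $S$. Its values are averages over translates of one cube, so it is $2\pi\sqrt d$-Lipschitz on $S$, and it is bounded by $b^{-j}$.

Fix $\theta\in\R^{\Ical}\setminus\{0\}$, and put
\begin{equation*}
A_j:=b^{-j}\sum_\alpha\theta_{(j,\alpha)}\epsilon^{j,\alpha},\qquad g_j(x):=A_j(x)\psi(b^jx),\qquad s_j:=b^{-j}\Big(\sum_\alpha\theta_{(j,\alpha)}^2\Big)^{1/2},\qquad s:=\Big(\sum_{j\in\Jcal}s_j^2\Big)^{1/2}.
\end{equation*}
By Lemma \ref{lem:Signs}, $s_j/8\le\|A_j\|_1\le\|A_j\|_2\le3s_j$. We must show that $\sum_i\theta_if_i=\sum_j\E_{J+1}g_j$ has $L^1$-norm at least $cs$. We write this function as $G+\sum_{k\ge1}R_k$, where
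\begin{equation*}
G:=\sum_{j\in\Jcal}\E_{j+1}g_j\qquad\text{and}\qquad R_k:=\sum_{j\in\Jcal,~j+k\le J}(\E_{j+k+1}-\E_{j+k})g_j.
\end{equation*}

\medskip\noindent
\textbf{Step 2: The main term.} Since $\E_jg_j=0$, the terms of $G$ are martingale differences, so $\|G\|_2\le3s$. Let $\rho_j(x):=\sgn(A_j(x))\,\sgn(\sin(2\pi b^jx_1))$, with $\sgn(0):=1$. As $b$ is even, $\rho_j$ is almost everywhere constant on each cube of generation $j+1$, and $\E_j\rho_j=0$. The $\rho_j$ are therefore independent uniform signs, and $\Phi:=\sum_js_j\rho_j$ satisfies $\|\Phi\|_4^4\le3s^4$. By the orthogonality of martingale differences,
\begin{equation*}
\int G\,\Phi=\sum_js_j\int g_j\rho_j=\Big(\frac2\pi\Big)^d\sum_js_j\|A_j\|_1\ge\Big(\frac2\pi\Big)^d\frac{s^2}8.
\end{equation*}
H\"older's inequality gives $\int G\,\Phi\le\|G\|_1^{1/2}\|G\|_2^{1/2}\|\Phi\|_4$. It follows that $\|G\|_1\ge2cs$ with $c:=(2/\pi)^{2d}/700$, a constant which does not depend on $b$.

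\medskip\noindent
\textbf{Step 3: The remainders.} On a cube of generation $j+k$, the oscillation of $g_j$ is at most $2\pi d\,b^{-k}|A_j|$. For fixed $k$, the terms of $R_k$ are martingale differences of distinct generations, so $\|R_k\|_2\le6\pi d\,b^{-k}s$. Hence $\sum_{k\ge1}\|R_k\|_1\le6\pi d\,s/(b-1)$. Choosing $b$ so that $6\pi d/(b-1)\le c$, we obtain \eqref{eq:Family}.
\end{proof}


\end{document}
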